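\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\col}{\operatorname{col}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}
\title{Distributed Bidding in Network-Constrained Demand Response:
Convergence for All Smooth Convex Costs without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aggregators that sell demand response bid strategically, and capacity and line limits couple their bids. Chen, Scherpen and Monshizadeh gave a fully distributed algorithm for the resulting game and proved its convergence for quadratic costs with sufficiently uniform coefficients. We remove both restrictions. For all convex costs with Lipschitz derivatives, all feasible linear network constraints and every connected undirected communication graph, a new algorithm with small fixed step sizes converges from any initial state to a variational generalized Nash equilibrium. The game may be non-monotone and have a disconnected equilibrium set. Convergence is linear for every instance with piecewise quadratic costs. On radial networks, the equilibrium is unique and convergence is linear for all of the above costs, with an explicit exponent. With one vanishing gain, the algorithm can be tuned without cost information and also handles strictly feasible convex conic network constraints. The analysis reduces the game to a scalar equation, which the aggregators solve by filtering their own marginal costs.
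\end{abstract}

\section{Introduction}
When supply falls short in a distribution network, the utility company can buy load adjustments from aggregators. The bid of each aggregator moves the clearing price and the line flows, so the aggregators play a game with shared constraints. Their costs can differ widely, since one may manage generators and another industrial loads. This work asks whether they can reach an equilibrium by local communication, however different their costs are.

The bidding rule that we study goes back to the energy sharing game of \cite{sharing}. For demand response, \cite{balancing} treats smooth convex costs, with an algorithm that needs coordinators and a bound on the product of price sensitivity and cost curvature. The closest work is that of Chen, Scherpen and Monshizadeh \cite{source}, who include bid limits and dispense with the coordinator. Their main theorem gives convergence to a variational generalized Nash equilibrium (v-GNE), without a rate, for quadratic costs that satisfy the uniformity condition \eqref{eq:uniform} below. They name general costs and more accurate network models as topics for further work.

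The standard theory of distributed equilibrium seeking does not remove this condition, because the pseudo-gradient can fail to be monotone without it. The methods of \cite{gadjov,bianchi}, the linear rates of \cite{carnevale,benenati} and the recent results on nonlinear constraints in \cite{li} assume strong monotonicity. Merely monotone games are treated in \cite{tatarenko,hacker}. The centralized method of \cite{minty} solves variational inequalities under the weaker Minty condition, but that condition can also fail in the bidding game (Section~\ref{sec:case}).

Our contributions are the following. Throughout, the game is feasible, the costs are convex with Lipschitz derivatives, and the communication graph is connected and undirected.
\begin{itemize}
\item We give a deterministic, single-loop, fully distributed algorithm. With small fixed step sizes, it converges from every initial state to a v-GNE under any linear power flow constraints. The rate is linear for every instance with piecewise quadratic costs, degenerate instances included. This covers all games considered in \cite{source}, with or without uniformity.
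\item On radial networks we prove that the v-GNE is unique. There the rate is linear for all of the above costs, with an explicit exponent that is inverse polynomial in the network size, the cost curvature and the inverse spectral gap of the communication graph. Uniqueness already fails on a three-bus ring.
\item If one gain vanishes slowly, the tuning needs no information on the costs. Convergence then also holds under strictly feasible convex conic network constraints.
\end{itemize}

Several ingredients are known. The modified cost in \eqref{eq:g} appears in \cite{balancing}, where there are no bid limits and uniqueness is noted for that case. Treating a rank-one term as a scalar parameter is the idea behind \cite{adsul} for bimatrix games. Hillam \cite{hillam} proved that suitably damped iterations of a Lipschitz self-map of an interval converge. Our multiplier update is a form of dual gradient tracking \cite{ddgt}, and time-scale separation is used for aggregative games in \cite{carnevale}. From Zhang and Luo's work on nonconvex optimization \cite{zhangluo} we take the combination of a slow filter, a duality gap and a global error bound. The new steps are the reduction of the game with bid limits, its comparative statics on radial networks, and a Lyapunov function that gives finite length of the distributed iteration without monotonicity or isolated equilibria.

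Section~\ref{sec:problem} recalls the market and Section~\ref{sec:game} the game. Section~\ref{sec:alg} presents the algorithm and the main results. Section~\ref{sec:case} works out an example, and Section~\ref{sec:end} concludes.

\subsection{Notation}
The all-ones vector is $\one$, and $\|\cdot\|$ is the Euclidean norm. For a stacked vector $v=\col(v_n)_{n\in\cN}$, we obtain $\bar v$ by replacing every block with the average of the blocks, and we put $\tilde v=v-\bar v$. The vector is \emph{consensual} if $\tilde v=0$. A Laplacian acts on stacked vectors blockwise. Along an iteration, $v^+$ is the next iterate and $\Delta v=v^+-v$. The letter $A$ denotes positive constants that do not depend on the iteration index and may change from line to line.

\subsection{Convex analysis}
A point $\beta^*\in K$ solves $\mathrm{VI}(K,F)$ if $F(\beta^*)^\top(\beta-\beta^*)\ge0$ for all $\beta\in K$. We use the following standard facts; see \cite{bauschke} for the first two. If $\cC$ is a closed convex cone with dual cone $\cC^*$, then $\proj_{\cC^*}(a)-a=\proj_{\cC}(-a)$, and this vector is orthogonal to $\proj_{\cC^*}(a)$. The conjugate of a closed proper $\mu$-strongly convex function has a $1/\mu$-Lipschitz gradient. The distance from a point to a nonempty polyhedron $\{w\mid Tw\le b\}$ is at most the norm of its constraint violation times a constant that depends only on $T$ \cite{hoffman}. Finally, for real $a,b$ and $c\in(0,1]$,
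\begin{equation}\label{eq:jensen}
((1-c)a+b)^2\le(1-c)a^2+b^2/c .
\end{equation}

\section{Problem Statement}\label{sec:problem}
We use the market of \cite{source}. The aggregators $n\in\cN=\{1,\dots,N\}$, $N\ge2$, must cover a deficit $r$. Aggregator $n$ bids $\beta_n\in\Omega_n=[\beta_{\min},\beta_{\max}]$. For a constant $\alpha>0$, the price and the load adjustments are
\begin{equation}\label{eq:clearing}
p=\frac{r-\one^\top\beta}{\alpha N},\qquad x_n=\alpha p+\beta_n ,
\end{equation}
so that $\one^\top x=r$. The capacity and power flow constraints are
\begin{equation}\label{eq:limits}
0\le x_n\le\hat x_n\ \ (n\in\cN),\qquad -\hat f\le\Pi(e-x)\le\hat f .
\end{equation}
Here $e$ collects the scheduled net loads, $\hat f\in\R^H$ the line limits, and $\Pi\in\R^{H\times N}$, with columns $\pi_n$, the distribution factors. Let $K$ be the set of bids in $\prod_n\Omega_n$ that satisfy \eqref{eq:limits}.

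We call the network \emph{radial} if each row $l$ of $\Pi$ is, up to sign, the indicator vector of a set $S_l\subseteq\cN$, and any two of these sets are nested or disjoint. This holds for a tree, with $S_l$ the set of aggregators downstream of line $l$.

Define
\[
B_n=\col(1,-\pi_n,\pi_n),\qquad
d_n=\col\big(r/N,\ \hat f/N-\pi_ne_n,\ \hat f/N+\pi_ne_n\big),
\]
$B=[B_1\ \cdots\ B_N]$ and $d=\sum_nd_n$. The balance and power flow constraints then read
\begin{equation}\label{eq:cone}
d-Bx\in\cC:=\{0\}\times\cC_0,\qquad \cC_0=\R_+^{2H}.
\end{equation}

\section{Game formulation}\label{sec:game}
Aggregator $n$ chooses $\beta_n$ to minimize $C_n(x_n)-px_n$, subject to \eqref{eq:clearing} and $\beta\in K$.

\begin{assumption}\label{as:cost}
The set $K$ is nonempty. Each $C_n:\R\to\R$ is convex and has an $\ell_C$-Lipschitz derivative.
\end{assumption}

We call $C_n$ \emph{piecewise quadratic} if $C_n'$ is piecewise affine with finitely many pieces. Put $\mu=1/(N-1)$, $\ell=1+\alpha\ell_C$, $c_0=(N-1)/(\alpha N)$ and
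\begin{equation}\label{eq:g}
G_n(x_n)=\alpha C_n(x_n)+\tfrac{\mu}{2}x_n^2,\qquad g_n=G_n',\qquad g(x)=\col(g_n(x_n))_{n\in\cN}.
\end{equation}
Each $g_n$ is $\mu$-strongly increasing and $\ell$-Lipschitz. Differentiating each objective with respect to the aggregator's own bid gives the pseudo-gradient
\begin{equation}\label{eq:F}
F(\beta)=c_0\big(g(x)-\alpha p\one\big).
\end{equation}
A v-GNE is a solution of $\mathrm{VI}(K,F)$. Each objective is convex in the aggregator's own bid, so no aggregator gains from a feasible unilateral deviation at such a point. The v-GNEs are the zeros of the Lipschitz function
\[
\res(\beta)=\|\beta-\proj_K(\beta-F(\beta))\| .
\]

In \cite{source}, $C_n(x_n)=a_nx_n^2+b_nx_n$, so the slopes $g_n'=2\alpha a_n+\mu$ are constant. In our notation, the uniformity condition of \cite[Lemma~1]{source} is
\begin{equation}\label{eq:uniform}
\sqrt{\max\nolimits_n g_n'}-\sqrt{\min\nolimits_n g_n'}\le2 .
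\end{equation}
It is used there to obtain a cocoercivity property that forces $F$ to be monotone. We impose no such condition.

For the algorithm, we give aggregator $n$ a copy $s_n$ of the scaled price $\alpha p$. Let $w=(x,s)$ and
\begin{gather*}
Z_n=\{(x_n,s_n)\mid 0\le x_n\le\hat x_n,\ x_n-s_n\in\Omega_n\},\qquad Z=\textstyle\prod_nZ_n,\\
\cW=\{w\in Z\mid d-Bx\in\cC,\ \tilde s=0\},\qquad
P(w)=\textstyle\sum_n\big(G_n(x_n)+\tfrac12s_n^2\big).
\end{gather*}
The map $w\mapsto\beta=x-s$ is a bijection from $\cW$ onto $K$. The set $Z$ is compact, and $P$ is $\mu$-strongly convex with an $\ell$-Lipschitz gradient.

\section{Algorithm design}\label{sec:alg}
\subsection{Algorithm description}
\begin{assumption}\label{as:graph}
The communication graph is connected and undirected, and its weighted Laplacian satisfies $\|L\|\le1$.
\end{assumption}

The norm bound is a normalization, which holds if the weights at each node sum to at most $1/2$. Let $\gamma\in(0,1]$ be the smallest positive eigenvalue of $L$. Assumptions~\ref{as:cost} and~\ref{as:graph} are in force from now on.

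Aggregator $n$ stores a multiplier estimate $\lambda_n$ for \eqref{eq:cone}, a variable $z_n$ of the same dimension for tracking the constraint residual, a scalar multiplier $\psi_n$ for price consensus, and a scalar $t_n$. The last one is a low-pass filtered copy of its modified marginal cost $g_n$ and is never transmitted. We write $\omega=(\lambda,z,\psi,t)$ for the state.

\begin{algorithm}[ht]
\caption{Distributed v-GNE seeking with filtered marginal costs}\label{alg}
\textbf{Initialization:} any $\lambda_n^0\in\cC^*$, $z_n^0$, $\psi_n^0$, $t_n^0$.
\par\textbf{Step $k$, for each $n\in\cN$:} exchange $\lambda_n^k,z_n^k,\psi_n^k$ with the neighbours and compute
\begin{align*}
(x_n^k,s_n^k)&=\operatorname*{argmin}_{(x_n,s_n)\in Z_n}\ G_n(x_n)+\tfrac12s_n^2+(B_n^\top\lambda_n^k)x_n+\big((L\psi^k)_n-t_n^k\big)s_n,\\
\beta_n^k&=x_n^k-s_n^k,\qquad y_n^k=B_nx_n^k-d_n-(Lz^k)_n .
\end{align*}
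Then exchange $y_n^k,s_n^k$ with the neighbours and update
\begin{align*}
\lambda_n^{k+1}&=\proj_{\cC^*}\big[\lambda_n^k-(L\lambda^k)_n+\tau y_n^k\big],&
z_n^{k+1}&=z_n^k+(Ly^k)_n,\\
\psi_n^{k+1}&=\psi_n^k+\tau(Ls^k)_n,&
t_n^{k+1}&=t_n^k+\eps_k\big(g_n(x_n^k)-t_n^k\big).
\end{align*}
\end{algorithm}

As in \cite{source}, the data $C_n$, $\hat x_n$ and $e_n$ are used only by aggregator $n$. In place of a gradient step, each aggregator solves a strongly convex problem in two variables. The gains $\eps_k\in(0,1]$ and the step size $\tau$ are common to all aggregators. We require
\begin{equation}\label{eq:tau}
0<\tau\le\frac{\gamma^3}{6\Lambda},\qquad \Lambda=(N-1)\max\big\{2,\ \max\nolimits_n\|B_n\|^2\big\},
\end{equation}
a condition that does not involve the costs. Since $g(x^k)$ is bounded, so is $t^k$.

\subsection{Steady-state analysis}
For $\theta\in\R$, define
\begin{equation}\label{eq:inner}
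w_\theta=(x_\theta,s_\theta\one)=\operatorname*{argmin}_{w\in\cW}\ P(w)-\theta\one^\top s,\qquad
h(\theta)=\theta-\tfrac1N\one^\top g(x_\theta),
\end{equation}
and $\beta_\theta=x_\theta-s_\theta\one$. Note that $h(\theta)-\theta$ is bounded.

\begin{lemma}\label{lem:path}
The bid $\beta_\theta$ solves $\mathrm{VI}(K,F+c_0h(\theta)\one)$. The map $\theta\mapsto w_\theta$ is Lipschitz, $s_\theta$ is nondecreasing, and
\begin{equation}\label{eq:glip}
\|g(x_{\theta'})-g(x_\theta)\|\le\ell\sqrt N\,|\theta'-\theta| .
\end{equation}
Hence $h$ is $2\ell$-Lipschitz. If all costs are piecewise quadratic, $h$ is piecewise affine with finitely many pieces.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The next result identifies the equilibria with the zeros of $h$. On a radial network $h$ is strongly increasing, even when $F$ is not monotone.

\begin{theorem}\label{th:steady}
Under Assumptions~\ref{as:cost} and~\ref{as:graph}, $\theta\mapsto\beta_\theta$ is a bijection from the nonempty zero set of $h$ onto the set of v-GNEs, and the bid at any steady state of Algorithm~\ref{alg} is a v-GNE. If the network is radial, then
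\begin{equation}\label{eq:hmono}
h(\theta')-h(\theta)\ge\frac{\theta'-\theta}{1+\ell}\qquad\text{for all }\theta'>\theta ,
\end{equation}
and the v-GNE is unique.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\subsection{Convergence analysis}
Put $\theta_k=\one^\top t^k/N$ and $w^k=(x^k,s^k)$. We follow three errors,
\[
\zeta_k=\|w^k-w_{\theta_k}\|,\qquad \sigma_k=\|t^k-g(x_{\theta_k})\|,\qquad \hat h_k=\sqrt N\,|h(\theta_k)|\le\sigma_k .
\]
For $u=(\lambda,\psi,t)$, define
\begin{align*}
D(u)&=\max_{w\in Z}\Big\{t^\top s-P(w)-\textstyle\sum_n\lambda_n^\top(B_nx_n-d_n)-\psi^\top Ls\Big\},\\
\Gamma(u)&=D(u)+\min_{w\in\cW}\{P(w)-t^\top s\}.
\end{align*}
Let $w(u)$ be the maximizer in $D$, so that $w^k=w(u^k)$. The minimizer in $\Gamma$ is $w_\theta$ with $\theta=\one^\top t/N$. If $\lambda$ is consensual with blocks in $\cC^*$, then $\Gamma$ is a duality gap, and strong convexity of the Lagrangian gives
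\begin{equation}\label{eq:gap}
\Gamma(u)\ge\tfrac\mu2\|w(u)-w_\theta\|^2 .
\end{equation}
Let $\hat u^k=(\bar\lambda^k,\psi^k,t^k)$ and $\nu^k=\lambda^{k+1}-(I-L)\lambda^k-\tau y^k$. The blocks of $\nu^k$ lie in $\cC$, so every term below is nonnegative:
\begin{align*}
E_k&=2\Gamma(\hat u^k)+\tau^{-1}\|\tilde\lambda^k\|^2+2\gamma^{-3}\tau\|\tilde y^k\|^2,\\
R_k^2&=\|\Delta\bar\lambda^k\|^2+\|\Delta\psi^k\|^2+\|\tilde\lambda^k\|^2+\tau^2\|\tilde y^k\|^2+(\nu^k)^\top\bar\lambda^k .
\end{align*}
The first estimate shows that $E_k$ decreases, up to the motion of the filter.

\begin{lemma}\label{lem:descent}
Let \eqref{eq:tau} hold. Whatever value is assigned to $t^{k+1}$,
\begin{equation}\label{eq:descent}
E_{k+1}\le E_k-\frac{\gamma}{2\tau}R_k^2+2\zeta_k\|\Delta t^k\|+\frac{\gamma}{2\tau}\|\Delta t^k\|^2 .
\end{equation}
Moreover, $\|\Delta\omega^k\|\le A(R_k+\|\Delta t^k\|)$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

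For a perturbation $q=(q_1,q_2)$, let
\[
\cW(q)=\{w\in Z\mid d+q_1-Bx\in\cC,\ Ls=q_2\}.
\]
For a subset $\mathcal I$ of its inequalities, including those defining $Z$, let $\cW_{\mathcal I}(q)$ be the face on which these inequalities are tight. Fix $\chi\ge1$ such that, for all $\mathcal I,q,q'$,
\begin{equation}\label{eq:hoffman}
\operatorname{dist}(w,\cW_{\mathcal I}(q'))\le\chi\|q-q'\|\quad\text{if }w\in\cW_{\mathcal I}(q)\text{ and }\cW_{\mathcal I}(q')\ne\emptyset .
\end{equation}
By Hoffman's bound, $\chi$ can be chosen from $\Pi$ and $L$ alone. Set
\begin{equation}\label{eq:eps}
\kappa=4N\chi\sqrt\ell,\qquad \eta=\frac{\gamma\tau}{4\kappa^2},\qquad \eps_{\max}=\frac{\eta^{3/2}}{36\ell^2},\qquad \rho_k=\frac{\kappa R_k}{\tau}.
\end{equation}

\begin{lemma}\label{lem:error}
Let \eqref{eq:tau} hold. Then $\zeta_k\le\rho_k$ for all $k$, and there is $\delta>0$ such that $E_k\le\rho_k^2$ whenever $\rho_k\le\delta$. On a radial network, \eqref{eq:hoffman} holds with $\chi=(N+1)^3/\gamma$.
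\end{lemma}
\begin{proof}See Appendix.\end{proof}

To control the filter we use
\[
\Psi(\theta)=\int_0^\theta\operatorname{sign}h(\vartheta)\,d\vartheta,\qquad Y_k=\sigma_k+\ell\sqrt N\,\Psi(\theta_k),
\]
with $\operatorname{sign}0=0$. This function refers to no particular equilibrium, and its decrease is linear in the error.

\begin{lemma}\label{lem:filter}
We have $\Delta\theta_k=\eps_k(\varphi_k-h(\theta_k))$ with $\sqrt N|\varphi_k|\le\ell\zeta_k$, and
\begin{equation}\label{eq:sigma}
\|\Delta t^k\|\le\eps_k(\sigma_k+\ell\zeta_k),\qquad
\sigma_{k+1}\le(1-\eps_k)\sigma_k+\eps_k\ell(\hat h_k+2\ell\zeta_k).
\end{equation}
If $\eps_k\le1/(8\ell)$, then
\begin{equation}\label{eq:Y}
Y_{k+1}\le Y_k-\eps_k\sigma_k+5\ell^2\eps_k\zeta_k .
\end{equation}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

These estimates combine to give the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:cost} and~\ref{as:graph} and condition \eqref{eq:tau} hold. Let the gains $\eps_k\in(0,1]$ satisfy $\sum_k\eps_k=\infty$, and $\eps_k\le\eps_{\max}$ for all large $k$. Then the following hold for every initial state of Algorithm~\ref{alg}.
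\begin{enumerate}
\item[(i)] $\sum_k\|\omega^{k+1}-\omega^k\|<\infty$, and $\beta^k$ converges to a v-GNE $\beta^*$.
\item[(ii)] If all costs are piecewise quadratic, or if the network is radial, then
\begin{equation}\label{eq:rate}
\|\beta^k-\beta^*\|\le A\exp\Big(-c\sum_{j<k}\eps_j\Big),
\end{equation}
where $A,c>0$ may depend on the data, the parameters and the initial state. Thus a fixed gain gives linear convergence. On a radial network one can take $c=1/(6\ell^2)$.
\item[(iii)] For a fixed gain, and without the hypotheses of (ii), $\sum_k\res(\beta^k)<\infty$. In particular, $\min_{j\le k}\res(\beta^j)=o(1/k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
After discarding finitely many steps, we may assume $\eps_k\le\eps_{\max}\le1/(8\ell)$. We drop the index $k$ where possible. Insert $\zeta\le\rho$ in \eqref{eq:descent}, and use $\gamma R^2/(2\tau)=2\eta\rho^2$, $2\rho\|\Delta t\|\le\eta\rho^2+\|\Delta t\|^2/\eta$ and $\gamma/(2\tau)\le1/\eta$. This gives
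\begin{equation}\label{eq:E}
E^+\le E-\eta\rho^2+(2/\eta)\|\Delta t\|^2 .
\end{equation}
This inequality is also valid for the choice $t^+=t$, and neither $E$ nor $\rho$ depends on $t^+$. Since $E^+\ge0$, it follows that $E\ge\eta\rho^2$.

\emph{Step 1: $\rho_k\to0$.} Let $\Phi(\theta)=\int_0^\theta h$. As $h$ is $2\ell$-Lipschitz, Lemma~\ref{lem:filter} gives
\[
N\Delta\Phi\le-\eps\hat h^2+\eps\ell\rho\hat h+2\ell\eps^2(\hat h^2+\ell^2\rho^2)\le-\tfrac\eps4\hat h^2+\eps\ell^2\rho^2 .
\]
By \eqref{eq:sigma} and \eqref{eq:jensen}, $\Delta(\sigma^2)\le-\eps\sigma^2+\eps\ell^2(2\hat h^2+8\ell^2\rho^2)$. Therefore
\[
\Delta(\sigma^2+8\ell^2N\Phi)\le-\eps\sigma^2+16\eps\ell^4\rho^2 .
\]
By \eqref{eq:E} and \eqref{eq:sigma}, $\Delta E\le-\eta\rho^2+(4\eps^2/\eta)(\sigma^2+\ell^2\rho^2)$. Hence $U=E+(4\eps_{\max}/\eta)(\sigma^2+8\ell^2N\Phi)$ satisfies
\[
\Delta U\le-\eta\rho^2+68\ell^4\eps_{\max}^2\rho^2/\eta\le-\tfrac\eta2\rho^2 .
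\]
Since $\theta_k$ is bounded, $U_k$ is bounded below, and so $\rho_k\to0$.

\emph{Step 2: finite length.} By Lemma~\ref{lem:error}, $\eta\rho^2\le E\le\rho^2$ for all large $k$. For these $k$ we have $\sqrt{E-\eta\rho^2}\le\sqrt E-\eta\rho/2$, so \eqref{eq:E} yields
\[
\sqrt{E^+}\le\sqrt E-\tfrac\eta2\rho+\sqrt{2/\eta}\;\eps(\sigma+\ell\rho).
\]
Let $V=Y+\frac13\sqrt{\eta E}$. Using \eqref{eq:Y}, $\sqrt2/3\le1/2$ and $\eta^{3/2}/6=6\ell^2\eps_{\max}$, we obtain
\begin{equation}\label{eq:V}
\Delta V\le-\tfrac\eps2\sigma+\tfrac{11}2\ell^2\eps\rho-6\ell^2\eps_{\max}\rho\le-\tfrac12(\eps\sigma+\eps_{\max}\rho).
\end{equation}
The sequence $V_k$ is bounded below. Thus it has a limit $V_\infty$, and $\sum_k(\eps_k\sigma_k+\rho_k)<\infty$. By Lemma~\ref{lem:descent}, \eqref{eq:sigma} and \eqref{eq:V},
\begin{equation}\label{eq:length}
\|\Delta\omega^k\|\le A(V_k-V_{k+1})\quad\text{for all large }k .
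\end{equation}
So $\omega^k$ has finite length and converges. Let $\theta^*=\lim\theta_k$. The sequence $\sigma_k$ converges, being a continuous function of $t^k$, and its limit is zero because $\sum_k\eps_k=\infty$. Hence $h(\theta^*)=0$. Since $\zeta_k\to0$, we get $\beta^k\to\beta_{\theta^*}$, which is a v-GNE by Theorem~\ref{th:steady}. This proves (i).

\emph{Step 3: rates.} In both cases of (ii) there is $m>0$ such that
\[
|\Psi(\theta)-\Psi(\theta^*)|\le m|h(\theta)|\quad\text{for }\theta\text{ near }\theta^* .
\]
On a radial network, \eqref{eq:hmono} gives $m=1+\ell$. For piecewise quadratic costs, $h$ is affine on a small interval on each side of $\theta^*$. If its slope there is zero, both sides of the inequality vanish. Otherwise the reciprocal of the absolute slope serves on that side.

Since $V_\infty=\ell\sqrt N\Psi(\theta^*)$, for large $k$ we have
\[
0\le V_k-V_\infty\le\sigma_k+\ell m\hat h_k+\rho_k\le(1+\ell m)(\sigma_k+\rho_k).
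\]
By \eqref{eq:V}, $V_{k+1}-V_\infty\le(1-c\eps_k)(V_k-V_\infty)$ with $c=1/(2+2\ell m)$. For $m=1+\ell$, this constant is at least $1/(6\ell^2)$. Summing \eqref{eq:length} from $k$ onwards gives \eqref{eq:rate}, because the bid is a Lipschitz function of the state.

Finally, Lemma~\ref{lem:path} and nonexpansiveness of $\proj_K$ give $\res(\beta_{\theta_k})\le c_0\hat h_k$. So $\res(\beta^k)\le A(\sigma_k+\rho_k)$, which is summable for a fixed gain. The running minimum is then nonincreasing and summable, hence $o(1/k)$.
\end{proof}

The bound $\eps_{\max}$ does not depend on the deficit, the loads, the limits or the initial state. On a radial network $\Lambda\le2(N-1)(H+1)$. With the largest $\tau$ in \eqref{eq:tau}, the value of $\chi$ from Lemma~\ref{lem:error} and $\eps_k=\eps_{\max}$, the exponent per step, $\eps_{\max}/(6\ell^2)$, is therefore inverse polynomial in $N$, $H$, $\ell$ and $1/\gamma$. We make no such claim for the prefactor in \eqref{eq:rate}. On any network, the gains $\eps_k=(k+1)^{-a}$ with $0<a<1$ are admissible without knowledge of $\chi$ or of the costs.

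\subsection{Convex network constraints}
Now let $\cC_0$ in \eqref{eq:cone} be any closed convex cone, and let the entries of $B_n$ and $d_n$ after the first be arbitrary. This constraint replaces the power flow constraint in the definition of $K$. Products of orthants and second-order cones cover, for example, voltage bounds and apparent power limits when voltages and flows are affine in $x$.

\begin{theorem}\label{th:conic}
In this setting, let Assumptions~\ref{as:cost} and~\ref{as:graph} and condition \eqref{eq:tau} hold. Suppose that some bid satisfies the bid and capacity bounds strictly and has $d-Bx\in\{0\}\times\operatorname{int}\cC_0$. If $\eps_k\in(0,1]$, $\sum_k\eps_k=\infty$ and $\sum_k\eps_k^{4/3}<\infty$, then $\beta^k$ converges to a v-GNE from every initial state of Algorithm~\ref{alg}.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\section{Case study}\label{sec:case}
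The following instance of the model of \cite{source} can be analysed by hand. Take $N=3$, $\alpha=1$, $r=5$, $\hat x_n=5$, $e_n=7$, $\Omega_n=[-13,0]$ and
\[
C_1(x)=C_3(x)=\tfrac14x^2+x,\qquad C_2(x)=\tfrac{67}4x^2+x .
\]
Then $g_1(x)=g_3(x)=x+1$, $g_2(x)=34x+1$ and $c_0=2/3$. The buses form a ring with reactances $1,1,2$ on the lines $(1,2),(1,3),(2,3)$, and bus~3 is the slack bus. Only line $(1,2)$ is limited, with $\hat f=1$ and $\Pi=[\frac14,-\frac12,0]$. Its constraint is $-11\le x_1-2x_2\le-3$.

The constraints $\beta_1\ge-13$ and $x_1-2x_2\le-3$ are both tight exactly on the line
\[
\beta(c)=\big(-13,\,-12-\tfrac c2,\,-12-\tfrac{5c}2\big),\qquad
x=\big(1+c,\,2+\tfrac c2,\,2-\tfrac{3c}2\big),\qquad p=14+c ,
\]
which is feasible for small $|c|$. We have $F(\beta(0))=c_0(-12,55,-11)$, and so for all $\beta\in K$,
\begin{equation}\label{eq:example}
c_0^{-1}F(\beta(0))^\top(\beta-\beta(0))=32(\beta_1+13)+33(-3-x_1+2x_2)\ge0 .
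\end{equation}
Thus $\beta(0)$ is a v-GNE, with two positive multipliers. The objective of \eqref{eq:inner} is stationary along the line at $\beta(c)$ when $\theta=\frac{74}3+\frac{59}{12}c$. For small $|c|$ both multipliers stay positive, so $\beta_\theta=\beta(c)$ and $h(\theta)=-\frac7{12}c$. Since $h(\theta)\to\pm\infty$ as $\theta\to\pm\infty$, the function $h$ has a further zero on each side of $74/3$. The game therefore has at least three v-GNEs, and its equilibrium set is disconnected.

The Minty condition fails too. Suppose that $\beta^M\in K$ satisfies $F(\beta)^\top(\beta-\beta^M)\ge0$ for all $\beta\in K$. Taking $\beta=\beta(0)$ and using \eqref{eq:example} shows that $\beta^M=\beta(c_M)$ for some $c_M$. But then $F(\beta(c))^\top(\beta(c)-\beta^M)=-\frac76c(c-c_M)$ is negative for some small $c$, a contradiction.

By Theorem~\ref{th:main}, Algorithm~\ref{alg} with admissible fixed step sizes nevertheless converges linearly to a v-GNE from every initial state. If the same aggregators are placed on a radial network with a strictly feasible point, $F$ is still not monotone on $K$, since it is the same affine map. The v-GNE is then unique by Theorem~\ref{th:steady}.

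\section{Conclusion}\label{sec:end}
Aggregators with arbitrary smooth convex costs can reach a v-GNE of the network-constrained bidding game by communicating with their neighbours. Under linear power flow constraints, fixed step sizes suffice, and the rate is linear for piecewise quadratic costs and for radial networks. These results concern Algorithm~\ref{alg}; we do not claim that the iteration of \cite{source} converges without \eqref{eq:uniform}. The bound $\eps_{\max}$ is very small and has not been optimized, and we report no simulations. Sharper gains, and fixed gains under conic constraints, remain open.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:path}]
In this proof and the next, $\Delta$ denotes the difference between two points of $\cW$, and the common value $s$ of the price copies is treated as a scalar. We have $\one^\top\Delta x=0$ and $\Delta\beta=\Delta x-\Delta s\,\one$. By \eqref{eq:F}, for any $\theta$,
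\begin{equation}\label{eq:identity}
\Big(c_0^{-1}F(\beta)+\big(\theta-\tfrac1N\one^\top g(x)\big)\one\Big)^{\top}\Delta\beta=g(x)^\top\Delta x+N(s-\theta)\Delta s .
\end{equation}
The right side is the directional derivative of the objective in \eqref{eq:inner}. This proves the first claim.

Adding the optimality conditions of $w_\theta$ and $w_{\theta'}$ gives
\[
\Delta g^\top\Delta x+N(\Delta s)^2\le N\Delta\theta\,\Delta s .
\]
Thus $0\le\Delta s/\Delta\theta\le1$ and
\[
\max\{\mu\|\Delta x\|^2,\ \|\Delta g\|^2/\ell\}\le\Delta g^\top\Delta x\le N(\Delta\theta)^2/4 .
\]
Since $\ell\ge1$, the monotonicity and Lipschitz claims follow.

For piecewise quadratic costs, fix a set of active constraints and an affine piece of each $g_n$. The triples of parameter, solution and multipliers that satisfy the optimality conditions of \eqref{eq:inner} with this choice form a polyhedron. So the graph of $h$ is a finite union of affine images of polyhedra. Each image is a convex subset of the graph of a function, and hence lies on a line.
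\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:steady}]
Take $\theta=\one^\top g(x)/N$ in \eqref{eq:identity}. It shows that $\beta\in K$ is a v-GNE if and only if $\beta=\beta_\theta$ for this $\theta$. This gives the bijection. A zero exists because $h$ is continuous and $h(\theta)-\theta$ is bounded.

At a steady state, $Ls=0$, $t=g(x)$ and $Ly=0$, so every block of $y$ equals $(Bx-d)/N$. Comparing the update of $\lambda$ with the projection of the consensual vector $\bar\lambda+\tau y$ gives $\|\tilde\lambda\|\le(1-\gamma)\|\tilde\lambda\|$. Hence $\lambda$ is consensual, and its update says that $d-Bx$ lies in $\cC$ and is orthogonal to the common multiplier. Together with the local minimization, these are the optimality conditions of \eqref{eq:inner} for $\theta=\one^\top t/N$. Finally, $t=g(x)$ gives $h(\theta)=0$.

Now let the network be radial, let $\theta'>\theta$, and take differences from $w_\theta$ to $w_{\theta'}$. Recall that $\Delta s\ge0$. Let $\mathcal S$ consist of $\cN$, the singletons and the nonempty sets $S_l$, and write $x(S)=\sum_{n\in S}x_n$. All constraints are bounds on the linear forms $x(S)$, $S\in\mathcal S$, and $x_n-s$, $n\in\cN$. Call a direction $(\xi,c)\in\R^N\times\R$ \emph{conforming} if each of these forms either vanishes at $(\xi,c)$ or has the same strict sign there as at $(\Delta x,\Delta s)$. Such a direction is feasible at $w_\theta$, and its opposite is feasible at $w_{\theta'}$. Adding the two optimality conditions gives
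\begin{equation}\label{eq:conform}
\Delta g^\top\xi+Nc(\Delta s-\Delta\theta)\le0 .
\end{equation}

We construct such directions by the exchange argument for laminar families (cf.\ \cite{murota}). Every non-singleton member of $\mathcal S$ is partitioned by its children, that is, its maximal proper subsets in $\mathcal S$. Let $\Delta x_i>0$. Since $\Delta x(\cN)=0$, there is a smallest $S^*\in\mathcal S$ that contains $i$ and has $\Delta x(S^*)\le0$. Its child containing $i$ has a positive sum, so another child has a negative sum. Descend through children with negative sums to a singleton $\{j\}$. Let $\xi^i$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Members of $\mathcal S$ that contain $i$ but not $j$ have positive sums, and those that contain $j$ but not $i$ have negative sums. So $\xi^i$ meets the sign conditions for all forms $x(S)$.

If $\Delta x_i>\Delta s$, then $(\xi^i,0)$ is conforming, because also $\Delta x_j-\Delta s<0$. Then \eqref{eq:conform} gives $\Delta g_i\le\Delta g_j$, which contradicts $\Delta g_i>0>\Delta g_j$. Hence $\Delta x_n\le\Delta s$ for all $n$, and
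\begin{equation}\label{eq:upper}
\Delta\theta-\Delta h=\tfrac1N\one^\top\Delta g\le\ell\,\Delta s .
\end{equation}
If $\Delta s=0$, this proves \eqref{eq:hmono}. Otherwise, let $\xi$ be the sum of the $\xi^i$ over all $i$ with $\Delta x_i>0$. If $\Delta x_n>0$, then $\xi_n-1=0$. If $\Delta x_n\le0$, then $\xi_n-1$ and $\Delta x_n-\Delta s$ are both negative. Thus $(\xi,1)$ is conforming, and in both cases $\Delta g_n\xi_n\ge\Delta g_n$. Now \eqref{eq:conform} gives $\Delta h\ge\Delta s$, and \eqref{eq:upper} gives $\Delta\theta\le(1+\ell)\Delta h$. This proves \eqref{eq:hmono}, so $h$ has exactly one zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Write $v=\col(B_nx_n-d_n)_{n\in\cN}$, evaluated at $w(u)$, and note that $\bar y=\bar v$. Up to a linear term, $D$ is the conjugate of the restriction of $P$ to $Z$, composed with a linear map of squared norm at most $\mu\Lambda$. So $D$ is convex, $\nabla D(u)=(-v,-Ls,s)$, and both $\nabla D$ and $w(\cdot)$ are $\Lambda$-Lipschitz.

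Bound $D(\hat u^+)$ from above by smoothness at $u$, and $D(\hat u)$ from below by convexity at $u$. The minimum in the definition of $\Gamma$ increases by at most $-s_\theta\one^\top\Delta t$. Since $\Delta\psi=\tau Ls$, we get
\begin{equation}\label{eq:d1}
2\tau\Delta\Gamma(\hat u)\le-2\tau\bar y^\top\Delta\bar\lambda-2\|\Delta\psi\|^2+2\tau\zeta\|\Delta t\|+\tau\Lambda(R^2+\|\Delta t\|^2).
\end{equation}

Let $a=(I-L)\lambda+\tau y$. Then $\nu=(\Delta\bar\lambda-\tau\bar y)+(\tilde\lambda^+-\tilde a)$ and $\nu^\top\lambda^+=0$. Multiplying $\nu$ by $\lambda^+-\bar\lambda=\Delta\bar\lambda+\tilde\lambda^+$ and using $2\tilde a^\top\tilde\lambda^+\le\|\tilde a\|^2+\|\tilde\lambda^+\|^2$ gives
\begin{equation}\label{eq:d2}
-2\tau\bar y^\top\Delta\bar\lambda+\|\tilde\lambda^+\|^2\le-2\|\Delta\bar\lambda\|^2-2\nu^\top\bar\lambda+\|\tilde a\|^2 .
\end{equation}
We have $\|\tilde a\|\le(1-\gamma)\|\tilde\lambda\|+\tau\|\tilde y\|$ and $y^+=(I-L^2)y+\Delta v$. By \eqref{eq:jensen},
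\begin{equation}\label{eq:d3}
\|\tilde a\|^2\le(1-\gamma)\|\tilde\lambda\|^2+\frac{\tau^2}{\gamma}\|\tilde y\|^2,\qquad
\|\tilde y^+\|^2\le(1-\gamma^2)\|\tilde y\|^2+\frac{\Lambda^2}{\gamma^2}\|\Delta u\|^2 .
\end{equation}
The blockwise projection $\lambda'$ of $\bar a$ onto $\cC^*$ is consensual, so $\|\tilde\lambda^+\|\le\|\lambda^+-\lambda'\|\le\|\tilde a\|$. Hence $\|\Delta\tilde\lambda\|\le2\|\tilde\lambda\|+\tau\|\tilde y\|$ and
\begin{equation}\label{eq:d4}
\|\Delta u\|^2\le5R^2+\|\Delta t\|^2 .
\end{equation}
Combining \eqref{eq:d1}--\eqref{eq:d4} and using $\gamma\le1$, we obtain
\[
\tau\Delta E\le-\gamma R^2+2\tau\zeta\|\Delta t\|+\big(\tau\Lambda+10\tau^2\Lambda^2\gamma^{-5}\big)(R^2+\|\Delta t\|^2).
\]
By \eqref{eq:tau}, the coefficient in the last term is at most $\gamma(\frac16+\frac{10}{36})\le\gamma/2$. This proves \eqref{eq:descent}. The bound on $\Delta\omega$ follows from \eqref{eq:d4} and $\|\Delta z\|\le\|\tilde y\|\le R/\tau$.
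\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
\emph{Sensitivity.} We first prove a version of the error bound of \cite{zhangluo} that also controls the gap. Fix $t$, let $P_t(w)=P(w)-t^\top s$, and let $w[q]$ minimize $P_t$ over $\cW(q)$.

Fix $q^0$ with $\cW(q^0)\ne\emptyset$. The finitely many sets $\{q\mid\cW_{\mathcal I}(q)\ne\emptyset\}$ are closed. So $q^0$ has a neighbourhood, independent of $t$, in which $\cW_{\mathcal I}(q)\ne\emptyset$ implies $\cW_{\mathcal I}(q^0)\ne\emptyset$. For a feasible $q$ in this neighbourhood, let $\mathcal I$ be the active set of $w[q]$, and let $(\xi,\psi)$ be any multipliers of its coupling constraints. Multipliers exist because the constraints are polyhedral. Then $w[q]$ minimizes
\[
\cL(w)=P_t(w)+\xi^\top(Bx-d-q_1^0)+\psi^\top(Ls-q_2^0)
\]
over $Z$. By \eqref{eq:hoffman}, some $w''\in\cW_{\mathcal I}(q^0)$ lies within distance $\chi\|q-q^0\|$ of $w[q]$. All constraints in $\mathcal I$ are tight at $w''$, so $\cL(w'')=P_t(w'')$ and $\nabla\cL(w[q])^\top(w''-w[q])=0$. Also, $\cL(w[q^0])\le P_t(w[q^0])\le P_t(w'')$. Strong convexity and smoothness of $\cL$ now give
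\begin{equation}\label{eq:sens}
\tfrac\mu2\|w[q^0]-w[q]\|^2\le P_t(w[q^0])-\cL(w[q])\le\cL(w'')-\cL(w[q])\le\tfrac\ell2\chi^2\|q-q^0\|^2 .
\end{equation}
Thus $\|w[q]-w[q^0]\|\le\chi\sqrt{\ell/\mu}\,\|q-q^0\|$ near each point $q^0$ of the convex domain of $w[\cdot]$. Chaining this bound along a segment gives
\begin{equation}\label{eq:global}
\|w[q]-w[0]\|\le\chi\sqrt{\ell/\mu}\,\|q\|\quad\text{whenever }\cW(q)\ne\emptyset .
\end{equation}

\emph{The bound on $\zeta$.} Keep $a$ and $\lambda'$ from the previous proof. Put $\nu'=\lambda'-\bar a$ and $u'=(\lambda',\psi,t)$, and let $w'=(x',s')$ and $v'$ be evaluated at $u'$. Both $\|\lambda'-\lambda^+\|$ and $\|\nu'-\nu\|$ are at most $\|\tilde a\|\le\|\tilde\lambda\|+\tau\|\tilde y\|$. Hence
\[
\|\nu'-\nu\|\le\sqrt2R,\qquad \|\lambda'-\bar\lambda\|\le\sqrt3R,\qquad \|u'-u\|\le2R .
\]
Since $(\tau\bar v+\nu',\tau Ls)=(\lambda'-\bar\lambda,\Delta\psi)$,
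\begin{equation}\label{eq:resid}
\|(\tau\bar v'+\nu',\ \tau Ls')\|\le2R+2\tau\Lambda R\le3R .
\end{equation}
Let $\xi$ and $\tau\nu_0/N$ be the common blocks of $\lambda'$ and $\nu'$, and put $q=(Bx'-d+\nu_0,\,Ls')$. Then $\|q\|\le3\sqrt NR/\tau$. As $\nu_0\in\cC$ and $\xi^\top\nu_0=0$, we have $w'=w[q]$ with multipliers $(\xi,\psi)$. Since $w[0]=w_\theta$, \eqref{eq:global} gives
\[
\tau\zeta\le2\tau\Lambda R+3\chi\sqrt{N\ell/\mu}\,R\le\kappa R .
\]

\emph{The bound on $E$.} If $R$ is below a threshold that does not depend on the state, \eqref{eq:sens} applies with $q^0=0$. Its second expression is then $\Gamma(u')$, so $2\tau\Gamma(u')\le9N\ell\chi^2R^2/\tau$. The vector $\lambda'$ vanishes on the support of $\nu'$, and all coordinatewise products of $\nu$ and $\bar\lambda$ are nonnegative. Therefore
\[
\nu'^\top\bar\lambda\le\nu^\top\bar\lambda+\|\nu'-\nu\|\,\|\bar\lambda-\lambda'\|\le(1+\sqrt6)R^2 .
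\]
By smoothness at $u'$, $\nu'^\top\lambda'=0$ and \eqref{eq:resid},
\[
\tau\big(\Gamma(\hat u)-\Gamma(u')\big)\le(\tau\bar v'+\nu')^\top(\lambda'-\bar\lambda)+\nu'^\top\bar\lambda+\tfrac32\tau\Lambda R^2
\le\big(3\sqrt3+1+\sqrt6+\tfrac14\big)R^2\le9R^2 .
\]
Since $\tau\le\gamma^3/12$, we conclude that
\[
\tau E\le\big(18+2\gamma^{-3}+9N\ell\chi^2/\tau\big)R^2\le(2+9N\ell\chi^2)R^2/\tau\le\tau\rho^2 .
\]

\emph{Radial networks.} Substitute $s=s_0\one+L^\dagger q_2$, where $L^\dagger$ is the pseudoinverse of $L$. Then $\cW_{\mathcal I}(q)$ is described by a system $T\col(x,s_0)\le b(q)$, with $\|b(q)-b(q')\|_\infty\le\|q-q'\|/\gamma$. The first $N$ columns of $T$ form a totally unimodular matrix, because its rows are signed indicator vectors of a laminar family. The last column has entries $0,\pm1$. So all minors of $T$ are integers of absolute value at most $N+1$, and the inverses of its nonsingular submatrices have entries of absolute value at most $N+1$.

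We apply \cite[Theorem~10.5]{schrijver} with zero objective. It states that if $T$ has $n$ columns and those entries are bounded by $m$, then each solution of a system with right side $b$ lies within $nm\|b-b'\|_\infty$, in the maximum norm, of a solution of any consistent system with right side $b'$. Returning to the variables $(x,s)$, we find that \eqref{eq:hoffman} holds with the constant $(\sqrt{2N}(N+1)^2+1)/\gamma\le(N+1)^3/\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Write
\[
\Delta t=\eps\big(g(x_\theta)-t\big)+\eps\big(g(x)-g(x_\theta)\big),\qquad \|g(x)-g(x_\theta)\|\le\ell\zeta .
\]
Taking norms gives the bound on $\Delta t$, and averaging gives the formula for $\Delta\theta$. By \eqref{eq:glip},
\[
\sigma^+\le(1-\eps)\sigma+\eps\ell\zeta+\eps\ell(\hat h+\ell\zeta),
\]
which proves \eqref{eq:sigma} since $\ell\ge1$.

Let $\eps\le1/(8\ell)$. If $|\varphi|<|h(\theta)|$, then $|\Delta\theta|\le2\eps|h(\theta)|$, so $h$ varies by at most $|h(\theta)|/2$ between $\theta$ and $\theta^+$. It keeps its sign there, and $\Delta\Psi\le-\eps|h(\theta)|+\eps|\varphi|$. If $|\varphi|\ge|h(\theta)|$, then $\Delta\Psi\le|\Delta\theta|\le-\eps|h(\theta)|+3\eps|\varphi|$. In both cases
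\[
\sqrt N\Delta\Psi\le-\eps\hat h+3\eps\ell\zeta .
\]
Multiplying by $\ell$ and adding the second inequality of \eqref{eq:sigma} gives \eqref{eq:Y}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conic}]
Polyhedrality was not used for Lemmas~\ref{lem:descent} and~\ref{lem:filter}, for Lemma~\ref{lem:path} apart from its last sentence, or for the bijection in Theorem~\ref{th:steady}. These statements therefore remain valid.

By strict feasibility, there is $\delta>0$ such that $\cW(q)\ne\emptyset$ whenever $\|q\|\le\delta$ and $\one^\top q_2=0$. Let $\lambda$ be consensual with common block $\xi\in\cC^*$. Evaluating the maximand in $D$ on $\cW(q)$ gives $\Gamma(\lambda,\psi,t^k)\ge-A-\xi^\top q_1-\psi^\top q_2$, since $Z$ and $t^k$ are bounded. Optimizing over $q$ yields
\[
\|(\lambda,\tilde\psi)\|\le A\big(1+\Gamma(\lambda,\psi,t^k)\big).
\]
Strict feasibility also gives strong duality with attainment. So there is $u^0=(\lambda^\circ,\psi^\circ,t^k)$ with $\Gamma(u^0)=0$, where $\lambda^\circ$ is consensual with blocks in $\cC^*$. Shift $\psi^\circ$ to have the same average as $\psi^k$. Then $\|\hat u-u^0\|\le A(1+E)$.

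We have $\tau\bar v=\Delta\bar\lambda-\bar\nu$, $\nu^\top\lambda^\circ\ge0$ and $\|\nabla D(\hat u)-\nabla D(u)\|\le\Lambda R$. Convexity of $D$ therefore gives
\[
\tau\Gamma(\hat u)\le\tau\nabla D(\hat u)^\top(\hat u-u^0)\le(1+\tau\Lambda)R\,\|\hat u-u^0\|+R^2 .
\]
Hence $E\le A(1+E)R+AR^2$, so that $m_k:=\min\{E_k,1\}\le AR_k$. By \eqref{eq:gap}, $\|w(u)-w(\hat u)\|\le\Lambda\|\tilde\lambda\|$ and compactness of $Z$, we also have $\zeta_k\le A\sqrt{m_k}$. Since $\|\Delta t^k\|\le A\eps_k$, inequality \eqref{eq:descent} and Young's inequality give, for some $c>0$,
\[
\Delta E_k\le-2c\,m_k^2+A\eps_k\sqrt{m_k}+A\eps_k^2\le-c\,m_k^2+A\eps_k^{4/3}.
\]
Thus $\sum_k\zeta_k^4<\infty$, and $\sum_k\eps_k\zeta_k<\infty$ by H\"older's inequality.

As $\eps_k\to0$, inequality \eqref{eq:Y} holds for large $k$ and gives $\sum_k\eps_k\sigma_k<\infty$. By \eqref{eq:sigma}, $t^k$ converges. So $\sigma_k$ converges, and its limit is zero because $\sum_k\eps_k=\infty$. Hence $\theta_k$ tends to a zero $\theta^*$ of $h$. Since $\zeta_k\to0$, the bids $\beta^k$ converge to the v-GNE $\beta_{\theta^*}$.
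\end{proof}

\end{document}
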